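# The Approximability of Bounded Color Matchings and Matroid Intersections with Large Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bounded Color Matching problem the edges of a graph have profits and colors, and we look for a most profitable matching that uses each color $j$ at most $w_j$ times. Linear programming is known to give a $\frac12$-approximation. We determine, up to constant factors in the loss, how the approximability depends on the smallest budget $w$. A deterministic polynomial time algorithm achieves $1-O(1/\sqrt w)$ in general graphs with any number of colors, while $1-c/\sqrt w$ is **NP**-hard for an absolute constant $c>0$. This is one case of a general law. Consider the weighted intersection of a fixed number $r\ge3$ of matroids, where a solution must be a union of $w_i$ independent sets of the $i$-th matroid and $w_1\le\dots\le w_r$. Unless **P** = **NP**, the best ratio is $1-\Theta(1/\sqrt{w_2w_3})$, and the natural LP has an integrality gap of the same order.

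## 1 Introduction

An optical network can carry only a limited number of connections in each frequency band. Choosing the connections is then a matching problem with one budget per band. Two such budgets were studied in [17], in connection with wavelength assignment in rings. When a band can hold many connections, a single one uses little of its budget, and we may expect the problem to become nearly as easy as ordinary matching. We ask whether this is true, and at what rate. We also allow capacities on the vertices.

**Bounded Color $b$-Matching:** We are given a simple graph $G=(V,E)$, profits $p\in\mathbb{Q}^E_{\ge0}$, positive integer capacities $b_v$, and a partition $E=E_1\cup\dots\cup E_k$ with positive integer budgets $w_j$. A *$b$-matching* is a set of edges with at most $b_v$ edges at each vertex $v$. The goal is a $b$-matching $M$ of maximum profit with $|M\cap E_j|\le w_j$ for all $j$.

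We write $b=\min_v b_v$ and $w=\min_j w_j$. Bounded Color Matching (BCM) is the case where every $b_v$ is 1. Let $\mathcal M$ be the convex hull of the $b$-matchings, over which we can optimize in polynomial time [19]. The natural relaxation is

$$\mathrm{LP}=\max\{p^Tx:\ x\in\mathcal M,\ \ x(E_j)\le w_j\ \ \forall j\in[k]\}.\tag{1}$$

Mastrolilli and Stamoulis [16] gave bi-criteria algorithms for BCM, among them a $\frac12$-approximation that exceeds each budget by at most one. Stamoulis [20] removed the violation using approximate convex decompositions, and Parekh and Pritchard [18] obtained the same ratio for $b$-matchings. The ratio $\frac12$ equals the integrality gap when $w=1$; see [10] for stronger relaxations. None of these guarantees improves as $w$ grows.

For a constant number of budgets there are approximation schemes [7, 8]. The randomized rounding of Chekuri, Vondrák and Zenklusen [7] also applies to many budgets. It gives up an $\varepsilon$ fraction of the profit and exceeds a given budget with probability $\exp(-\Omega(\varepsilon^3w))$, so it is effective only when $\varepsilon$ is at least of order $w^{-1/3}$. Recently, Balasubramanian, Kalyanasundaram and Velauthapillai [4] rounded fractional bipartite $b$-matchings, and fractional common independent sets of two matroids, with an additive loss of $O(\log|E|)$ per color when weights lie in $[0,1]$. That loss grows with the instance and gives no ratio for arbitrary profits.

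In bipartite graphs our problem is a special case of the following one.

**Capacitated Matroid Intersection:** We are given matroids $N_1,\dots,N_r$ on a set $E$, with $r\ge3$, profits $p\in\mathbb Q^E_{\ge0}$, and positive integers $w_1\le\dots\le w_r$. The goal is a most profitable set that is, for each $i$, a union of $w_i$ independent sets of $N_i$. The relaxation asks for $x\in[0,1]^E$ with $x(A)\le w_i\,\mathrm{rk}_{N_i}(A)$ for all $i$ and all $A\subseteq E$.

Iterative rounding can keep *one* matroid exact without losing profit. Király, Lau and Singh [11] violate the remaining constraints additively, provided that these are degree bounds. For partition matroids this gives the ratio $1-O(r/w_2)$. Linhares, Olver, Swamy and Zenklusen [14] allow arbitrary matroids and violate them by constant factors. They also give an LP-based $\frac12$-approximation for three matroids. In BCM, however, $w_1=w_2=1$, so *two* constraints have no room for violation.

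**Our Contribution:** We find the optimal loss for both problems up to constant factors. All algorithms are deterministic, run in polynomial time, and are measured against the LP. Below, $c>0$ is an absolute constant.

- For Bounded Color $b$-Matching in general graphs we obtain the ratio $1-52/\sqrt{b\max\{b,w\}}$ (Theorem 4). For BCM this is $1-52/\sqrt w$.
- For Capacitated Matroid Intersection, with matroids given by independence oracles, we obtain $1-6r/\sqrt{w_2w_3}$ (Theorem 2). This covers, for example, $r$-dimensional $b$-matchings and maximum weight branchings with out-degree bounds.
- For every fixed choice of the capacities, both ratios become **NP**-hard when the numerator is replaced by $c$. The integrality gaps are of the same order (Theorem 6).
- If the budgets of BCM may be exceeded by an additive $a\ge1$, the best ratio is $1-\Theta(1/a)$ unless **P** = **NP** (Theorems 3 and 6). This settles the order of the additive trade-off considered in [16].
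- With unit profits and $w\ge2$, BCM admits the ratio $1-O(\log w/w)$, and $1-c/w$ is **NP**-hard (Theorems 5 and 6). So the square root is caused by the profits.

In the last item a factor $\log w$ remains open. We have not optimized constants, and the algorithms give nothing new for small capacities, such as rainbow matchings.

The main step is a rounding lemma that works with two matroids at once. At an extreme point, the only obstacle to dropping a budget is a long chain of constraints, each with two fractional elements. We cut such a chain by releasing one of its constraints, and we show that each element pays for at most one cut during the whole run.

Several ingredients are borrowed. Splitting matroids along tight sets is the iterative refinement of [14], and dropping constraints by counting goes back to Beck and Fiala [5]. Merging matchings after cutting long alternating paths appears in [3, 7], and [4] also reduces two matroids to a structure of degree two. Our geometric schedule of merges follows Lovász, Spencer and Vesztergombi [15].

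## 2 A $1-O(r/\sqrt{w_2w_3})$ Approximation Based on Iterative Refinement

A *constraint* is a pair $(N,c)$ of a matroid $N$ with nonempty ground set $E(N)$ and a rational *capacity* $c\ge0$. A nonnegative vector $y$ *satisfies* it if $y(A)\le c\cdot\mathrm{rk}_N(A)$ for all $A\subseteq E(N)$. The set $A$ is *tight* if equality holds. A set $J$ satisfies a constraint if its incidence vector $\chi_J$ does. If $N$ has rank one and no loops, the condition is simply $y(E(N))\le c$, and we speak of a *counting constraint*. We use Edmonds' matroid partition theorem.

**Theorem 1 (Edmonds, see [19]).** *Let $c$ be a positive integer. A set $J\subseteq E(N)$ satisfies $(N,c)$ if and only if it can be partitioned into $c$ independent sets of $N$. Such a partition can be found in polynomial time.*

To *split* $(N,c)$ along a nonempty proper subset $A$ of $E(N)$ is to replace it by the restriction $(N|A,c)$ and the contraction $(N/A,c)$. A *refinement* of a family of constraints is the result of a sequence of splits.

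**Lemma 1 (cf. [14]).** *For any $c$, a vector that satisfies $(N|A,c)$ and $(N/A,c)$ satisfies $(N,c)$. The converse holds if $A$ is tight.*

*Proof.* For the first claim, submodularity gives
$$y(B)=y(B\cap A)+y(B\setminus A)\le c\,\big(\mathrm{rk}(B\cap A)+\mathrm{rk}(B\cup A)-\mathrm{rk}(A)\big)\le c\,\mathrm{rk}(B).$$
For the second, the restriction is clearly satisfied. If $B$ is disjoint from $A$, then $y(B)=y(B\cup A)-y(A)\le c\,(\mathrm{rk}(B\cup A)-\mathrm{rk}(A))$. ∎

We describe the rounding in a form that will also serve for general graphs. Its input is the following, with all numbers rational.

- A set $U$ and two families $\mathcal H_1,\mathcal H_2$ of *hard* constraints on $U$, with integer capacities. Within each family the ground sets are disjoint.
- A family $\mathcal S$ of *soft* constraints on a set $E$. Each $e\in E$ lies in at most $d$ of their ground sets.
- A map $\pi:U\to E$, sizes $\omega_u\in(0,\eta]$ and a vector $y^0\in\mathbb Q^E_{\ge0}$. The *load* of $z\in[0,1]^U$ is the vector with entries $y(z)_e=y^0_e+\sum_{u\in\pi^{-1}(e)}\omega_uz_u$.
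- A vector $z^*\in[0,1]^U$ that satisfies the hard constraints and whose load satisfies the soft ones.
- An integer $h\ge1$ and an objective
$$\Phi(z,\rho)=\sum_{u\in U}z_u\Big(p_u-\sum_{u'\in U}q_{uu'}\,\rho_{u'}\Big),\qquad q\ge0.$$

The algorithm will release some constraints of $\mathcal H_2$. One may think of $\rho_{u'}$ as the probability that $u'$ ends in a released constraint, and of $q$ as the cost of the resulting repair.

At any time, each constraint is *active* or *inactive*, and constraints created by a split stay in the family of their parent. Given the current $z$, let $F=\{u:0<z_u<1\}$. An active hard constraint is a *link* if its ground set contains exactly two elements of $F$. It is a *junction* if it contains three or more.

Each $u\in F$ has two *sides*, $i=1,2$. Side $i$ is *free* if $u$ lies in no link or junction of $\mathcal H_i$. Regard the links as edges of a multigraph on $F$, and call its components *chains*. An element lies in at most one link of each family. Hence a chain is a path, possibly of one element, or an even cycle, and its links alternate between $\mathcal H_1$ and $\mathcal H_2$.

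We call $u\in F$ *sheltered* if there is a sequence $u=u_1,\dots,u_s$ with $s\le2h$ in which consecutive elements share a link and $u_s$ has a free side.

The algorithm starts with $z=z^*$, $\rho=\frac1h\mathbf 1$ and all constraints active. It repeats the following steps.

1. Keep $\rho$ and the integral coordinates of $z$ fixed. Replace $z$ by a vertex maximizing $\Phi(\cdot,\rho)$ over the polytope given by $0\le z\le1$ and the active constraints. If $F=\emptyset$, stop.
2. While an active constraint that is not a counting constraint has a tight nonempty proper subset, split it along that subset.
3. If some chain has $2h+1$ consecutive unsheltered elements, take the $h$ links of $\mathcal H_2$ between consecutive ones, with ground sets $D_1,\dots,D_h$. Choose $i\in[h]$ and replace $\rho$ on $D_1\cup\dots\cup D_h$ by $\chi_{D_i}$, in such a way that $\Phi$ does not decrease. *Release* the $i$-th link, that is, make it inactive.
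4. Otherwise, *drop* (make inactive) an active soft constraint $(N,c)$ with $|F\cap\pi^{-1}(E(N))|\le6dh$.

By Lemma 1, $z$ remains feasible for the active constraints. We first show that the last two steps can be carried out.

**Lemma 2.** *Whenever step 3 applies, a suitable index $i$ exists.*

*Proof.* The set $F$ only shrinks, and constraints are only split or made inactive. So a free side stays free. Likewise, two elements that share a link keep sharing one until that side becomes free for those of them that remain in $F$.

It follows that a sheltered element stays sheltered while it is in $F$. Indeed, follow its old sequence up to the first link that no longer exists, or to the end if all of them exist. The element reached has a free side.

The $h$ links of step 3 cover $2h$ consecutive elements of a chain. After one link is released, its two elements have a free side, so all these $2h$ elements are sheltered. Any later link of $\mathcal H_2$ that meets some $D_l$ is contained in $D_l$, and its fractional elements are therefore sheltered. Thus no element of $U$ belongs to the sets $D_l$ in two different executions of step 3.

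Consequently $\rho$ equals $\frac1h$ on $D_1\cup\dots\cup D_h$ when the step begins. The current $\rho$ is then the average of the $h$ candidate vectors. Since $\Phi$ is affine in $\rho$, one candidate is at least as good. ∎

**Lemma 3.** *Whenever step 4 is reached, a suitable soft constraint exists.*

*Proof.* Let $s$ be the number of active soft constraints after step 2. Splitting and fixing integral coordinates only shrink the polytope, so $z$ is still a vertex.

Suppose that a direction $g\in\mathbb R^F$ sums to zero on every link and junction, and preserves the total load on the ground set of every active soft constraint. Then $z\pm\epsilon g$ is feasible for small $\epsilon>0$. To see this, note that after step 2 only the inequality of the whole ground set can obstruct a small move. For a hard constraint with exactly one fractional element that inequality is slack, since its right-hand side is an integer. As $z$ is a vertex, $g=0$.

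Each chain supports an alternating $\pm1$ vector, and this vector sums to zero on all links. Comparing dimensions gives
$$\#\text{chains}\le\#\text{junctions}+s.$$

On a path chain exactly two sides are not used by links. Let $f\in\{0,1,2\}$ of them be free, so that the other $2-f$ lie in junctions. Each junction uses at least three such sides. Hence
$$s\ \ge\ \#\text{cycles}+\sum_{\text{paths}}\Big(1-\frac{2-f}3\Big)=\#\text{cycles}+\sum_{\text{paths}}\frac{1+f}3.\tag{2}$$

Now we use that step 3 does not apply. A cycle has no sheltered elements, so it has at most $2h$ elements. On a path, the sheltered elements are those among the first $2h$ from a free end, and the others are consecutive. So a path has at most $2h(1+f)$ elements. Together with (2) this gives $|F|\le6hs$.

In particular $s\ge1$. The sum of $|F\cap\pi^{-1}(E(N))|$ over the $s$ active soft constraints is at most $d|F|\le6dhs$, so some term is at most $6dh$. ∎

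**Lemma 4.** *In polynomial time we can find a set $J\subseteq U$, a refinement $\mathcal H_2'$ of $\mathcal H_2$ in which no counting constraint has been split, and a subfamily $\mathcal R\subseteq\mathcal H'_2$ of released constraints, with the following properties.*

*(a) $J$ satisfies $\mathcal H_1$ and $\mathcal H_2'\setminus\mathcal R$. It satisfies $(N,c+1)$ for every $(N,c)\in\mathcal R$.*

*(b) The load $y(\chi_J)$ satisfies $(N,c+6dh\eta)$ for every $(N,c)\in\mathcal S$.*

*(c) $\Phi(\chi_J,\chi_D)\ge\Phi(z^*,\frac1h\mathbf1)$, where $D$ is the union of the ground sets in $\mathcal R$.*

*Proof.* Every iteration but the last makes a constraint inactive. The inactive descendants of one initial constraint have disjoint nonempty ground sets, so there are at most $|U|+d|E|+1$ iterations. Separation and the search for tight sets reduce to submodular function minimization. The data of the linear programs have polynomial size, so each iteration takes polynomial time [9].

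Let $\chi_J$ be the final $z$. It satisfies all constraints that are still active, and hence $\mathcal H_1$ by Lemma 1.

Consider a released constraint $(N,c)$ and a set $A\subseteq E(N)$. After the release, at most two coordinates in $A$ change, each by less than 1. So $|J\cap A|<c\,\mathrm{rk}(A)+2$. By integrality, $|J\cap A|\le(c+1)\,\mathrm{rk}(A)$ when $\mathrm{rk}(A)\ge1$. When $\mathrm{rk}(A)=0$, the vector $z$ was already zero on $A$ and stayed so. This proves (a).

After a soft constraint is dropped, the load of a subset $A$ of its ground set grows by at most $6dh\eta$. If $\mathrm{rk}(A)=0$, then $z$ was zero on $\pi^{-1}(A)$, and the load of $A$ stays zero. So every descendant of $(N,c)\in\mathcal S$ is satisfied with capacity $c+6dh\eta$, and Lemma 1 gives (b).

Finally, $\Phi(z,\rho)$ never decreases. At the end $\rho\ge\chi_D$, and $q\ge0$ gives (c). ∎

**Theorem 2.** *For Capacitated Matroid Intersection, with matroids given by independence oracles, we can find in polynomial time a feasible set of profit at least $\big(1-6r/\sqrt{w_2w_3}\big)\,\mathrm{LP}$.*

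*Proof.* Let $h=\lfloor\sqrt{w_3/w_2}\rfloor$ and $a=6(r-2)h$. Then $a/w_3\le6(r-2)/\sqrt{w_2w_3}$, so the claim is trivial unless $a<w_3$.

Let $x$ be an optimal LP solution and put $z^*=(1-a/w_3)x$. This vector satisfies $(N_i,w_i-a)$ for all $i\ge3$. Apply Lemma 4 with these $d=r-2$ soft constraints, with $\mathcal H_i=\{(N_i,w_i)\}$ for $i=1,2$, and with $U=E$, $y(z)=z$ and $\eta=1$. Let $q$ be diagonal, with $q_{ee}=p_e/(w_2+1)$. The resulting set $J$ satisfies $(N_i,w_i)$ for all $i\ne2$.

For each released constraint $(N,w_2)$, use Theorem 1 to partition $J\cap E(N)$ into $w_2+1$ independent sets of $N$, and discard the least profitable one. What remains of $J$ satisfies all of $\mathcal H_2'$, so it is feasible by Lemma 1 and Theorem 1. Its profit is at least
$$p(J)-\frac{p(J\cap D)}{w_2+1}=\Phi(\chi_J,\chi_D)\ge\Big(1-\frac1{h(w_2+1)}\Big)\Big(1-\frac a{w_3}\Big)\mathrm{LP}.$$
Since $h\ge\frac12\sqrt{w_3/w_2}$, the relative loss is at most $(2+6(r-2))/\sqrt{w_2w_3}$. ∎

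## 3 General Graphs via Merging Convex Decompositions

In a general graph, $\mathcal M$ need not be the intersection of two matroid polytopes. The union of two $b$-matchings, however, can be handled by two families of counting constraints. We therefore write a given $x\in\mathcal M$ as a convex combination of at most $|E|+1$ many $b$-matchings, which takes polynomial time [9]. We then merge its members in pairs. Merging $M$ and $M'$, with coefficients $\alpha$ and $\beta$, replaces them by one $b$-matching with coefficient $\alpha+\beta$.

Let $\ell\ge0$ be the least integer such that all coefficients exceed $2^{-\ell-1}$. It is polynomial in the input size. We perform rounds $i=\ell,\ell-1,\dots,0$, each as follows.

1. Collect the members with coefficient at most $2^{-i}$. If their number is odd, set aside one with the smallest coefficient.
2. Pair up the others arbitrarily and merge all pairs simultaneously.

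Before round $i$, at most one coefficient is at most $2^{-i-1}$. This invariant is maintained. If the number collected is odd, only the member set aside can have coefficient at most $2^{-i}$ after the round. If it is even, only the pair containing the lightest member can. So after round 0 a single $b$-matching remains, with coefficient 1.

For a pair $M,M'$ and a vertex $v$, form as many disjoint *couples* at $v$ as possible. Each couple consists of an edge of $M\setminus M'$ and an edge of $M'\setminus M$, both incident with $v$. Counting at $v$, we have
$$\#\text{common edges}+\#\text{couples}+\#\text{uncoupled edges of }M\triangle M'=\max\{\deg_Mv,\deg_{M'}v\}\le b_v.\tag{3}$$
The couples are the edges of a bipartite multigraph on the set $M\triangle M'$, of maximum degree at most two. We call it the *couple graph*.

**Lemma 5.** *Let $y$ be the point represented by the combination before round $i$, and let $h\ge1$ be an integer. Suppose that $y$ satisfies a family $\mathcal S$ of constraints in which each edge occurs at most $d$ times. Then the round can be performed in polynomial time so that the new point $y'$ satisfies $(N,c+6dh\,2^{1-i})$ for all $(N,c)\in\mathcal S$, and*
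$$p^Ty'\ge\Big(1-\frac2{h(b+1)}\Big)p^Ty.$$

*Proof.* Let $U$ consist of a separate copy of $M\cup M'$ for each pair, and let $\pi$ map each copy to its edge. For a pair with coefficients $\alpha,\beta$, put
$$\omega_u=\alpha+\beta\le2^{1-i},\qquad z^*=\frac{\alpha\chi_M+\beta\chi_{M'}}{\alpha+\beta},\qquad p_u=\omega_u\,p_{\pi(u)}.$$
Let $y^0$ be the contribution of the unpaired members. Then $y(z^*)=y$.

The couple graph consists of paths and even cycles. So we can label the couples by 1 and 2 in such a way that two couples containing the same edge get different labels. For each pair, vertex $v$ and label $l$ that occurs at $v$, put a counting constraint in $\mathcal H_l$. Its ground set is the union of the couples at $v$ with label $l$, and its capacity is their number. The ground sets within each family are disjoint. The vector $z^*$ satisfies these constraints, since it sums to 1 on every couple.

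For each constraint of $\mathcal H_2$, say at the vertex $v$, choose an element $u'$ of its ground set. Put $q_{uu'}=p_u/(b+1)$ for every copy $u$ of the same pair that is incident with $v$. All other entries of $q$ are zero. An edge has two ends, so $\sum_{u'}q_{uu'}\le2p_u/(b+1)$.

Apply Lemma 4 and consider the part of $J$ that belongs to one pair. By (3) and Lemma 4(a), its degree at $v$ is at most $b_v+1$. Equality requires that the constraint of $\mathcal H_2$ at $v$ was released. At each vertex of degree $b_v+1$ mark a least profitable edge, and delete all marked edges. We obtain a $b$-matching for each pair.

A marked edge carries at most a $1/(b+1)$ fraction of the profit at its vertex. Therefore
$$p^Ty'\ge p^Ty^0+\Phi(\chi_J,\chi_D)\ge p^Ty^0+\Big(1-\frac2{h(b+1)}\Big)p^T(y-y^0).$$
Also $y'\le y(\chi_J)$, so Lemma 4(b) gives the claim about $\mathcal S$. ∎

**Theorem 3.** *Let $x\in\mathcal M$ satisfy a family $\mathcal S$ of constraints in which each edge occurs at most $d$ times, and let $h\ge1$ be an integer. In polynomial time we can find a $b$-matching that satisfies $(N,c+36dh)$ for all $(N,c)\in\mathcal S$ and has profit at least $\big(1-\frac8{h(b+1)}\big)p^Tx$.*

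*In particular, for BCM we can find a matching of profit at least $(1-4/h)\,\mathrm{LP}$ that exceeds each budget by at most $36h$.*

*Proof.* In round $i$ use Lemma 5 with the parameter $h_i=2^{\lfloor i/2\rfloor}h$ and with the capacities reached so far. We have
$$\sum_{i\ge0}\frac1{h_i}=\frac4h,\qquad\sum_{i\ge0}h_i\,2^{1-i}=6h.$$
So the relative losses add up to at most $8/(h(b+1))$, and each capacity grows by at most $36dh$. ∎

Note that Theorem 3 allows overlapping color classes, and arbitrary matroids in place of colors.

**Theorem 4.** *For Bounded Color $b$-Matching in general graphs, we can find in polynomial time a feasible solution of profit at least $\big(1-52/\sqrt{b\max\{b,w\}}\big)\,\mathrm{LP}$.*

*Proof.* Let $x$ be optimal for (1). We may assume that the stated ratio is positive.

If $w\ge b$, take $h=\lfloor\sqrt{w/b}\rfloor$. The vector $(1-36h/w)x$ lies in $\mathcal M$ and puts at most $w_j-36h$ on $E_j$. Theorem 3 with $d=1$ then gives a feasible solution. Its relative loss is at most
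$$\frac{36h}w+\frac8{h(b+1)}\le\frac{36+16}{\sqrt{bw}}.$$

The case $w<b$ also follows from [11]. Apply Lemma 4 directly to $z^*=(1-12/b)x$, with $y(z)=z$, $h=1$ and $q=0$. Let $\mathcal H_1$ be the color constraints, let $\mathcal H_2=\emptyset$, and let $\mathcal S$ be the degree constraints with capacities $b_v-12$, so that $d=2$. The result is feasible and has profit at least $(1-12/b)\,\mathrm{LP}$. ∎

Theorem 4 holds for all nonnegative profits. Let $\lambda$ be its ratio, and suppose that $\lambda>0$. By the technique of Carr and Vempala [6], in the packing version of [13], we can then write $\lambda x$ as a convex combination of feasible solutions in polynomial time, for every $x$ feasible for (1). For BCM the factor $\frac12$ in the decompositions of [20] thus becomes $1-O(1/\sqrt w)$, for points that also satisfy the blossom inequalities.

## 4 A $1-O(\log w/w)$ Approximation for Unit Profits

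With unit profits only the number of cuts matters, and not their position. We keep the rounds of Section 3 but merge by repeated halving, as in the necklace splitting algorithm of Alon and Graur [2].

**Theorem 5.** *For Bounded Color $b$-Matching with unit profits and $w\ge2$, we can find in polynomial time a feasible solution of size at least $(1-O(\log w/w))\,\mathrm{LP}$.*

*Proof.* Let $x$ be optimal for (1) and put $X=x(E)$. Some member of a convex decomposition of $x$ has at least $\lceil X\rceil$ edges. If $X\le w$, any $\lceil X\rceil$ of them form a feasible solution. So assume $X>w$.

Each class with $x(E_j)>w/2$ forms a *group* on its own. Combine the other classes greedily into groups of $x$-value at most $w$, all but at most one of which have value above $w/2$. The number of groups is $K\le2X/w+1\le3X/w$. We maintain $y(\Gamma)\le x(\Gamma)$ for every group $\Gamma$, where $y$ is the current point. This makes the final $b$-matching feasible.

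Consider round $i$, with copies, sizes and loads as in Lemma 5. Deleting one copy decreases $y(E)$ by at most $2^{1-i}$. Each pair has a member with coefficient above $2^{-i-1}$. Every couple of that pair contains an edge of this member, and each edge is in at most two couples. As $y(E)\le X$, there are at most $2^{i+2}X$ couples in total.

Put $L=4^iw$. A component of a couple graph with $m>L$ elements has at least $m-1$ couples. It can be broken into parts of size at most $L$ by deleting $\lceil m/(L+1)\rceil\le2(m-1)/L$ elements. Doing this everywhere costs at most $16X/(4^iw)$.

Give each remaining component $C$ a variable $s_C\in[0,1]$, initially $\alpha/(\alpha+\beta)$. Its copies from $M$ have value $s_C$ and its copies from $M'$ have value $1-s_C$. Common edges keep the value 1. Now repeat two steps.

1. Keeping the integral variables fixed, move to a vertex that maximizes $y(E)$ subject to the $K$ group constraints. At most $K$ variables are then fractional.
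2. Delete at most two elements from each fractional component, so that it breaks into parts of at most half its size. The parts inherit its value.

After $\lfloor\log_2L\rfloor+1$ repetitions no fractional component is left. At most one copy of each couple is then chosen, so each pair yields a $b$-matching by (3). The total loss over all rounds is at most
$$\sum_{i\ge0}\Big(\frac{16X}{4^iw}+2K\,(2i+\log_2w+1)\,2^{1-i}\Big)=O\Big(\frac{X\log w}w\Big).\qquad∎$$

## 5 Hardness and Integrality Gaps

We reduce from maximum independent set in graphs of maximum degree three. There is a constant $\gamma\in(0,1)$ such that approximating this problem within $1-\gamma$ is **NP**-hard [1]. Let $H$ be such a graph on $n$ vertices. Its independence number satisfies $\alpha(H)\ge n/4$. That BCM is **APX**-hard for $w=1$ is known, see [12]; here we need the dependence on the capacities.

Fix $w_1\le w_2\le w_3$ and an integer $t$ with $1\le t\le w_3$. We build a set of triples. Each triple has one node in each of three parts, and a node in part $i$ has capacity $w_i$. Nodes that we do not specify are private to their triple.

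- For each vertex of $H$ create a *row* of triples $e_1,\dots,e_{6t-1}$, each of profit $t$. The triples $e_l$ and $e_{l+1}$ share a node, which lies in part 1 for odd $l$ and in part 2 for even $l$.
- Each such shared node in part $i$ lies in $w_i-1$ further triples, called *fillers*, of profit $t$.
- For each edge of $H$ create a node in part 3. It lies in $t$ odd-numbered triples of the row of each endpoint, and in $w_3-t$ fillers of profit 1. A row has $3t$ odd-numbered triples, so different edges can use different ones.

Any two triples share at most one node. Let $B$ be the total profit of the fillers plus $(3t-1)tn$, and put $T=6t^2w_2+\frac32w_3$. Then
$$B+tn\le n\Big((6t-2)(w_2-1)t+3t^2+\tfrac32w_3\Big)\le nT.\tag{4}$$

**Lemma 6.** *The optimum is $B+t\,\alpha(H)$. From a feasible solution of profit $P$ we can compute in polynomial time an independent set of $H$ of size at least $(P-B)/t$. The fractional optimum is at least $B+tn/2$.*

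*Proof.* Given an independent set, take the odd triples in its rows, the even triples in the other rows, and all fillers. This is feasible, so the optimum is at least $B+t\,\alpha(H)$.

Conversely, take a feasible solution of profit $P$. If it contains two consecutive triples of a row, then it omits a filler at their shared node. Exchanging one of the two for that filler preserves both profit and feasibility. So we may assume that no two consecutive triples are chosen.

Let $S$ be the set of vertices whose rows have all $3t$ odd triples chosen. Every other row has at most $3t-1$ chosen triples. At each of the $e(S)$ edges inside $S$, at least $t$ fillers are omitted. Hence $P\le B+t(|S|-e(S))$. Removing one endpoint of each such edge from $S$ gives the required independent set.

Finally, the value $\frac12$ on all row triples and 1 on all fillers is a feasible fractional solution of profit $B+tn/2$. ∎

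**Theorem 6.** *Let $c=\gamma/60$. For all fixed values of the parameters, it is **NP**-hard to achieve the following ratios.*

*(a) $1-c/\sqrt{w_2w_3}$ for Capacitated Matroid Intersection, even for partition matroids.*

*(b) $1-c/\sqrt{b\max\{b,w\}}$ for Bounded Color $b$-Matching, even in bipartite graphs with all capacities equal to $b$ and all budgets equal to $w$.*

*(c) $1-c/w$ for BCM with unit profits and all budgets equal to $w$.*

*(d) $1-c/(a+1)$ for BCM with unit profits and all budgets equal to $a+1$, even if the output may exceed each budget by the integer $a\ge0$.*

*In (a)–(c) there are also instances whose optimum is at most the stated ratio times the LP value.*

*Proof.* By Lemma 6 and (4), a $(1-\varepsilon)$-approximate solution gives an independent set of size at least
$$\alpha(H)-\frac{\varepsilon nT}t\ \ge\ \Big(1-\frac{4\varepsilon T}t\Big)\alpha(H).$$
So the ratio $1-\gamma t/(4T)$ is **NP**-hard. For $H=K_4$ the optimum is $B+t$ and the fractional optimum is at least $B+2t$. Since $B+2t\le4T$, their ratio is at most $1-t/(4T)$. It remains to choose $t$.

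(a) Part $i$ defines the partition matroid $N_i$ that allows one triple per node. For $i>3$ let $N_i$ be the free matroid. With $t=\lfloor\sqrt{w_3/w_2}\rfloor$ we have $T\le\frac{15}2w_3$, and hence $t/(4T)\ge1/(60\sqrt{w_2w_3})$.

(b) Let $(w_1,w_2,w_3)$ be $(b,b,w)$ in sorted order, so that $w_2w_3=b\max\{b,w\}$. Read the two parts of capacity $b$ as the sides of a bipartite graph, and the remaining part as the colors. The graph is simple because two triples share at most one node. In a bipartite graph the degree constraints and $0\le x\le1$ describe $\mathcal M$, so the fractional solution of Lemma 6 is feasible for (1). Now use the same $t$ as in (a).

(c) Take the capacities $(1,1,w)$ and $t=1$. All profits are 1, and $t/(4T)\ge1/(30w)$.

(d) Take the capacities $(1,1,a+1)$ and $t=a+1$. There are no fillers, all profits are equal, and $t/(4T)\ge1/(30(a+1))$. A matching that exceeds each budget by at most $a$ has fewer than $2t$ edges of each color. So the set $S$ in the proof of Lemma 6 is already independent, and $P\le B+t|S|$ still holds. ∎
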